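# Semi-Supervised Model Selection with Asymptotically Optimal Error Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection methods that return a classifier trained on all labeled data, together with a distribution-free guarantee on its error. Kääriäinen proved that a semi-supervised method of this kind converges to the Bayes error if one candidate is consistent and the labels satisfy a uniform noise condition. We give a new bound for which structural risk minimization needs neither assumption. For every distribution and arbitrary candidates, the selected classifier is asymptotically as good as the best candidate.

We also determine how tight the accompanying guarantee can be. For each distribution $D$ we define an explicit function $\Psi$ such that a classifier with error $e$ asymptotically receives a guarantee of at most $\Psi(e)$. No valid bound does better for all learning algorithms, even if it is designed for $D$. Outside an explicitly described family of exceptional distributions, the guarantee converges to the true error of every learning algorithm, however unstable. With two classes, an exception can occur only if the labels are pure noise. The bound is valid at all sample sizes, but it is not computationally practical.

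## 1 Introduction

A user who has several learning algorithms wants to know which one to use and how well its output will perform. A hold-out set answers both questions for classifiers trained on the remaining data. Usually, however, the chosen algorithm is run again on the whole sample, and then no labeled example is left for testing.

We consider this problem in the semi-supervised setting of Kääriäinen [1]. An unknown distribution $D$ on $\mathcal X\times\mathcal Y$ has marginal $\mu$ and conditional label probabilities $\eta(y|x)$, of which we fix a version. There are $K\ge2$ labels, and $\mathcal X$ is a standard Borel space, identified with a Borel subset of $[0,1]$. We observe independent samples $S\sim D^n$ and $U\sim\mu^m$. The candidate models $A_1,\dots,A_N$ are arbitrary measurable learning algorithms, and $f_j=A_j(S)$. We write $\epsilon_Q(f)$ for the error probability of $f$ under a distribution $Q$, and put $\epsilon=\epsilon_D$. The Bayes classifier $f_{\rm bayes}$ has error $\epsilon^*$. A bound is *valid at level* $\delta\in(0,1)$ if, for all $D$, $n$ and $m$, the error exceeds it with probability at most $\delta$. In all limits, $n$ and $m$ tend to infinity at arbitrary relative rates.

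The method of [1] applies structural risk minimization (SRM) to a semi-supervised cross-validation (CV) bound. Its main theorem assumes that some candidate is consistent, and that at every $x$ the most likely label beats the others by a fixed $c>0$. Then the error of the selected classifier tends to $\epsilon^*$, and the proof shows that its guarantee does too. The assumptions are used to make the consistent candidate stable.

We replace the CV bound by one that does not rely on stability. Let $e_n=\min_j\epsilon(f_j)$. The selected classifier $f_{j^*}$ and its valid guarantee $\alpha_{j^*}$ satisfy, for every $D$ and all candidates,
$$\epsilon(f_{j^*})=e_n+o_P(1),\qquad \alpha_{j^*}\le\Psi(e_n)+o_P(1)$$
(Theorem 2). The first statement is the easy one. The second is the main contribution, and its function $\Psi$ cannot be lowered (Theorem 3). Typically $\Psi(e_n)=e_n$. When a candidate is consistent, we obtain a necessary and sufficient condition on $D$ for the guarantee to reach $\epsilon^*$, and it is much weaker than the noise condition of [1]. We also show that unlabeled data cannot be dispensed with at any $D$ whose marginal has no atoms.

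The closest positive results add a disagreement term, measured on unlabeled data, to a bound for a surrogate classifier [1, 2, 3]. They are tight only when the surrogate nearly agrees with the final classifier. The bounds of [4] concern a classifier trained with additional randomly labeled points. General oracle inequalities for CV either concern classifiers trained on part of the sample [5, 6] or use stability for the retrained one [7]. On the negative side, Gastpar et al. [8, 9] show that certain unstable algorithms have no bound that is tight for all distributions. Our results identify the individual distributions at which such a failure persists when unlabeled data is available. The impossibility results of [10] concern a different target, the error averaged over training samples. We credit borrowed techniques where they are used.

## 2 Model selection based on error estimates

The bound used in [1] is the CV estimate, plus the disagreement between the fold classifiers and the final classifier, plus vanishing confidence terms. Without the noise condition, minimizing it can give the wrong model.

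For example, let $\mu$ be uniform on $\{0,1\}$, with binary labels, $\eta(1|0)=1/2$ and $\eta(1|1)=3/5$. Let $A_1$ predict $1$ at $x=1$ and the parity of $\lfloor\log_2|S|\rfloor$ at $x=0$. Its error always equals $\epsilon^*=0.45$. With two folds, its fold classifiers disagree with the final one at $x=0$, so its bound tends to $0.95$. The algorithm that always predicts $0$ has error $0.55$ and a bound tending to $0.55$, and it is selected. Thus the method has to change if the noise condition is to be removed.

We start from the classical plug-in error estimate (see [11, Ch. 31]). Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal cells. Let $\hat\eta(\cdot|x)$ be the label frequencies in the cell of $x$ among the first $\lfloor n/2\rfloor$ examples, or uniform if that cell is empty. Histogram estimates are consistent for every distribution when the cell width tends to zero and the number of cells is $o(n)$ [12, Theorem 4.2]. Hence
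$$\kappa_n:=\mathbb E\int\|\hat\eta(\cdot|x)-\eta(\cdot|x)\|_1\,d\mu(x)\to0 .$$
Put $\hat e(f)=\frac1m\sum_{x\in U}\bigl(1-\hat\eta(f(x)|x)\bigr)$. Since $U$ is independent of $S$, the output $f=A(S)$ of any algorithm satisfies
$$\mathbb E|\hat e(f)-\epsilon(f)|\le\kappa_n+\frac1{2\sqrt m}.\tag{1}$$
This gives no guarantee, because $\kappa_n$ depends on $D$ and can decrease arbitrarily slowly. We will use $\hat\eta$ to steer a bound whose validity does not depend on it.

## 3 Model selection based on valid bounds

### 3.1 Structural risk minimization

Suppose that $B_j$ is a bound for $f_j$ that is valid at level $\delta/N$. We use SRM in the following form.

- Make the bounds monotone in the estimates by setting $\alpha_j=\max\{B_l:\hat e(f_l)\le\hat e(f_j)\}$.
- Let $j^*$ minimize $\alpha_j$, breaking ties in favor of smaller $\hat e(f_j)$. Return $f_{j^*}$ and $\alpha_{j^*}$.

Since $\alpha_j\ge B_j$, the union bound shows that $\alpha_{j^*}$ is valid at level $\delta$. By monotonicity, $j^*$ also minimizes $\hat e(f_j)$.

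### 3.2 The pooled bound

Fix an algorithm $A$, put $f=A(S)$, and fix a level $\delta$. We use a sequence of fold sizes $k_i$ and confidence shares $\delta_i=2^{-i-1}\delta$, for $i\ge1$. The size $k_i$ is defined by
$$t_0=1,\qquad t_{l+1}=t_l+16^i\,t_l^2,\qquad J=\lceil16^i\ln K\rceil,\qquad k_i=t_J.\tag{2}$$
For each $i$ with $k=k_i\le n/2$, we proceed as follows.

- Let $S_0$ be the first $n-k$ examples, and call the last $k$ examples the *actual fold* $s_i$. The *pool* is the multiset of the $M=k+m$ inputs in $s_i$ and $U$. Let $\nu$ be its empirical distribution.
- A *fold* is any $s\in(\operatorname{supp}\nu\times\mathcal Y)^k$, and $f_s=A(S_0,s)$. A *labeling* assigns a label to each of the $M$ entries of the pool. We identify it with its empirical distribution $Q$.
- A *rule* is a map $r$ from folds to $\{0,1/M,\dots,1\}$. Define
$$\operatorname{fail}(r)=\max_Q\ \mathbb P\bigl(r(s)<\epsilon_Q(f_s)\bigr),$$
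where $s$ is drawn without replacement from the pool with labeling $Q$.
- Let $\hat{\mathbb E}$ denote expectation over a fold whose inputs are drawn from the pool without replacement and labeled independently by $\hat\eta$. Let $r_i$ be the lexicographically first rule that minimizes
$$\hat{\mathbb E}\,r+\operatorname{fail}(r)/\delta_i.\tag{3}$$

The rule $r_i$ depends only on $S_0$ and the pool. With an empty minimum read as $+\infty$, the *pooled bound* is
$$B=\max\Biggl\{\hat e(f),\ \min\Biggl(1,\ \min_{i:\,k_i\le n/2}\Bigl[r_i(s_i)+\frac{k_i}m\Bigr]+\sqrt{\frac{\ln(2/\delta)}{2m}}\Biggr)\Biggr\}.$$

Computing $B$ takes finitely many calls to $A$. Deriving a bound by going through all labelings of the unlabeled points is an idea found in Bax and Callejas [13]. Dughmi and Pour [14] optimize over a pooled sample to construct learners.

**Theorem 1** *For every algorithm, the pooled bound is valid at level $\delta$.*

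*Proof.* The constant rule $1$ has objective value $1$ in (3), so $\operatorname{fail}(r_i)\le\delta_i$. Give the points of $U$ hidden labels drawn from $\eta$, and let $Q$ be the resulting true labeling of the pool. Given $S_0$ and $Q$, the actual fold is a draw without replacement from the labeled pool. Hence $\epsilon_Q(f)\le r_i(s_i)$ except with probability $\delta_i$. In that case the error rate of $f$ on $U$ is at most $(M/m)r_i(s_i)\le r_i(s_i)+k_i/m$.

By Hoeffding's inequality, $\epsilon(f)$ exceeds this error rate by more than $\sqrt{\ln(2/\delta)/(2m)}$ with probability at most $\delta/2$. Finally, $\sum_i\delta_i\le\delta/2$. □

Our model selection method is that of Section 3.1 with the pooled bounds.

## 4 Splittings and examples

We now define the limit of the guarantee. Let $(X,Y)\sim D$. A *splitting* of $D$ is a random set $G\subseteq\mathcal Y$, conditionally independent of $Y$ given $X$, such that for some constant $\rho\in(0,1]$, almost surely
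$$\eta(G|X)=\rho,\qquad\mathbb P(y\in G\mid X)=\rho\ \text{ for all $y$ with }\eta(y|X)>0.\tag{4}$$
If $\mu$ has an atom, we admit only $\rho=1$. A splitting is *proper* if $\rho<1$. Define
$$\Psi(e)=\sup\bigl\{\mathbb P(F\ne Y\mid Y\in G)\ :\ \mathbb P(F\ne Y)\le\max(e,\epsilon^*)\bigr\}.$$
The supremum is over splittings $G$ and random labels $F$ such that $(G,F)$ is conditionally independent of $Y$ given $X$.

Conditioning on $Y\in G$ is a change of the problem that is hard to notice. By the first equation in (4), it leaves the inputs unchanged. By the second, it leaves the labels unchanged on average over $G$. The function $\Psi$ measures how far such a change can raise the error.

Let $\mathcal Y^*(x)$ be the set of most likely labels at $x$. The following condition will replace the noise condition of [1].

**Tie condition** For every splitting $G$, almost surely $G$ contains either all or none of the labels in $\mathcal Y^*(X)$.

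**Lemma 1** *The function $\Psi$ is nondecreasing and uniformly continuous on $[0,1]$. Every classifier satisfies $\Psi(\epsilon(f))\ge\epsilon(f)$, with equality if $D$ has no proper splitting. Moreover, $\Psi(\epsilon^*)=\epsilon^*$ if and only if the tie condition holds.*

*Proof.* Monotonicity is clear. The choice $G=\mathcal Y$, $F=f(X)$ gives $\Psi(\epsilon(f))\ge\epsilon(f)$. If $\rho=1$, the conditioning has no effect, which gives the equality.

For continuity, let $\epsilon^*\le e<e'$ and let $(G,F)$ be feasible for $e'$. Whenever $F\notin\mathcal Y^*(X)$, replace $F$ by $f_{\rm bayes}(X)$ independently with probability $\lambda=(e'-e)/(e'-\epsilon^*)$. The new pair is feasible for $e$. By (4), the event $Y\in G$ is independent of $(X,G,F)$, so the objective drops by at most $\lambda\mathbb P(F\notin\mathcal Y^*(X))$. Let $g(x)>0$ be the gap between the largest label probability at $x$ and the largest one outside $\mathcal Y^*(x)$, with $g(x)=\infty$ if all labels are tied. For $w>0$, Markov's inequality gives $\mathbb P(F\notin\mathcal Y^*(X))\le\mu(g\le w)+(e'-\epsilon^*)/w$. Thus
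$$\Psi(e')-\Psi(e)\le\mu(g\le w)+(e'-e)/w .$$
Since $\mu(g\le w)\to0$ as $w\to0$, uniform continuity follows.

For $e=\epsilon^*$, feasibility means that $F\in\mathcal Y^*(X)$ almost surely. Then
$$\mathbb P(F=Y\mid Y\in G)=\rho^{-1}\,\mathbb E\bigl[\max_y\eta(y|X)\,I(F\in G)\bigr].$$
Minimizing over $F$ replaces the indicator by $I(\mathcal Y^*(X)\subseteq G)$. Replacing it instead by $|\mathcal Y^*(X)\cap G|/|\mathcal Y^*(X)|$ gives $1-\epsilon^*$, by (4). The first replacement is at most the second, with equality exactly when $G$ contains all or none of $\mathcal Y^*(X)$. □

The tie condition holds whenever the Bayes classifier is almost surely unique, and so under the noise condition of [1]. It also holds when there is no proper splitting. Here are some examples, with $\mu$ having no atoms.

- Suppose a label has probability above $1/2$ on a set of positive measure. On that set, a proper splitting would sometimes contain the label and sometimes omit it, forcing both $\rho>1/2$ and $\rho<1/2$. So none exists. This covers every problem with $\epsilon^*<1/2$, and every binary problem except $\eta\equiv1/2$.
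- There is no proper splitting if $\eta(C|X)$ has a continuous distribution for every nonempty $C\subsetneq\mathcal Y$, however large $\epsilon^*$ is.
- If $\eta\equiv(\frac25,\frac25,\frac15)$, there are ties everywhere. There is still no proper splitting, because the parity of $5\rho$ determines whether the third label is in $G$.
- If $\eta\equiv(\frac12,\frac14,\frac14)$, the only proper splitting picks $\{1\}$ or $\{2,3\}$ by a fair coin. The optimal $F$ departs from label $1$ only when $G=\{1\}$, which gives $\Psi(e)=\min(1,4e-\frac32)$ for $e\ge\frac12$.
- If $\eta=(\frac12,\frac12,0)$ on a set of measure $\lambda>0$ and $\eta=(\frac12,\frac14,\frac14)$ elsewhere, the tie condition fails. Here $\epsilon^*=\frac12$ and $\Psi(\epsilon^*)=(1+\lambda)/2$.

## 5 Consistency of model selection with the pooled bound

The obstacle to a tight bound is a phase transition: the last few examples may change what is known about the labels. We first show that such a transition can occur at a prescribed sample size only if nearly every example has the same likelihood ratio between the predictions after and before it. We then show that transitions of this kind are splittings. Finally, a minimax argument turns these facts into a good rule.

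For distributions $a,b$ on a finite set, put
$$\Delta(a,b)=\min_{\theta\in[0,1]}\ \sum_{z:\,b(z)>0}b(z)\Bigl(\frac{b(z)}{a(z)+b(z)}-\theta\Bigr)^2 .$$
This vanishes exactly when $a/b$ is constant on the support of $b$. Since $b\,\bigl|\frac b{a+b}-\frac b{a'+b}\bigr|\le|a-a'|$ pointwise,
$$|\Delta(a,b)-\Delta(a',b)|\le2\|a-a'\|_1.\tag{5}$$
We write $Q\varphi$ for the integral of $\varphi$ under $Q$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Put $L=\ln K+2$.

The entropy argument in the next proof is adapted from the pinning lemma [15, 16]. That lemma chooses the number of observations, whereas here we must pass through a prescribed number $k$. Hiding one observation among many exchangeable ones is also the idea behind shuffling in sample amplification [17].

**Lemma 2** *Let $k=k_i$ and $\beta=4^{-i}$. Let $Q$ be a random distribution on $\mathcal X\times\mathcal Y$ that takes finitely many values, all with the same finitely supported marginal $\nu$. Given $Q$, let $Z_0,Z_1,\dots$ be independent with law $Q$. There are integers $0\le u\le k\le v$ such that $a=\mathbb E[Q\mid Z_1,\dots,Z_u]$ and $b=\mathbb E[Q\mid Z_1,\dots,Z_v]$ satisfy:*

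1. *$\|Q\varphi-a\varphi\|_2\le2\beta$ for every $[0,1]$-valued function $\varphi$ determined by $Z_1,\dots,Z_u$;*
2. *$\|Q\varphi-b\varphi\|_2\le2\beta$ for every $[0,1]$-valued function $\varphi$ determined by $Z_1,\dots,Z_v$;*
3. *$\mathbb E\,\Delta(a,b)\le6L\beta$.*

*Proof.* For a finite index set $I$, let $Q_I=\mathbb E[Q\mid Z_I]$ and $q_I(x,y)=Q_I(x,y)/\nu(x)$. We write unions of index sets by juxtaposition. For $j\notin I$, the conditional law of $Z_j$ given $Z_I$ is $Q_I$. Hence $\mathbb P(q_I(Z_j)\le e^{-w})\le Ke^{-w}$ for all $w$, and therefore
$$\|\ln q_I(Z_j)\|_2\le L.\tag{6}$$

*Choosing a scale.* The conditional entropy $H(j)=-\mathbb E\ln q_{\{1,\dots,j\}}(Z_0)$ is nonincreasing and lies in $[0,\ln K]$. For $I\subseteq I'$ not containing $0$, the variable $d=\ln(q_{I'}(Z_0)/q_I(Z_0))$ satisfies
$$\mathbb Ed=H(|I|)-H(|I'|)=\mathbb E\,\mathrm{KL}(Q_{I'}\|Q_I),\qquad\mathbb Ee^{-d}\le1 .$$
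Call the pair $(I,I')$ *close* if $\mathbb Ed\le\beta^2$. For a close pair, Pinsker's inequality and the inequality $\min(1,d^2)\le3(d-1+e^{-d})$ give
$$\mathbb E\|Q_{I'}-Q_I\|_1^2\le2\beta^2,\qquad\|\min(1,|d|)\|_2\le2\beta.\tag{7}$$

With the numbers in (2), the intervals $[k-t_{l+1},k-t_l]$ and $[k+t_l,k+t_{l+1}]$, for $0\le l<J$, have disjoint interiors. So for some $l$, the function $H$ drops by at most $(\ln K)/J\le\beta^2$ on each of the two. Put $t=t_l$ and $T=t_{l+1}-t_l=t^2/\beta^2$.

Let $W,C,V,C'$ be consecutive blocks of indices, starting from $1$, of sizes $k-t-T$, $T$, $2t$ and $T$. The three pairs
$$(W,\,WC),\qquad(WCV,\,WCVC'),\qquad(WVC',\,WCVC')\tag{8}$$
are close. We take $u=k-t-T$ and $v=k+t$, so that $a=Q_W$ and $b=Q_{WCV}$.

*Claims 1 and 2.* Let $(I,I')$ be the first or second pair in (8), and let $\varphi$ be determined by $Z_I$. The average of $\varphi(Z_j)$ over $j\in I'\setminus I$ estimates $Q\varphi$ with $L^2$ error at most $1/(2\sqrt T)\le\beta/2$. The conditional expectation $Q_{I'}\varphi$ does at least as well. By (7), $\|Q\varphi-Q_I\varphi\|_2\le\beta/2+\sqrt2\beta\le2\beta$.

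*An independent copy of the likelihood ratio.* With $0/0=0$, define
$$h=\frac{q_{WCV}}{q_{WC}+q_{WCV}},\qquad h'=\frac{q_{WVC'}}{q_W+q_{WVC'}} .$$
The function $h'$ does not depend on $Z_C$. Almost surely, all four predictive probabilities are positive at $Z_0$. There $h$ and $h'$ are the logistic function of
$$\ell=\ln(q_{WCV}/q_{WC})\qquad\text{and}\qquad\ell'=\ln(q_{WVC'}/q_W),$$
respectively. The difference $\ell(Z_0)-\ell'(Z_0)$ is a signed sum of the variables $d$ of the three pairs in (8). As $|h-h'|\le\min(1,|\ell-\ell'|)$, (7) gives $\|(h-h')(Z_0)\|_2\le6\beta$.

Center the two functions by setting $g=h-bh$ and $g'=h'-Qh'$. Then
$$g(Z_0)-g'(Z_0)=\bigl[(h-h')(Z_0)-Q(h-h')\bigr]+\bigl[Qh-bh\bigr].$$
The first bracket is $(h-h')(Z_0)$ minus its conditional mean given $Q$ and $Z_{WCVC'}$, so its norm is at most $6\beta$. Claim 2 bounds the second. Hence
$$\|g(Z_0)-g'(Z_0)\|_2\le8\beta.\tag{9}$$

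*Using symmetry.* Write $Z_j=(X_j,Y_j)$. For $I$ disjoint from $V$, let
$$\Lambda(I)=\ln\frac{\mathbb P(Z_V\mid Z_I)}{\prod_{j\in V}\nu(X_j)},$$
where the numerator is the conditional probability of the observed value of $Z_V$. By the chain rule, $\Lambda(I)$ is a sum of $2t$ terms of the form in (6), so $\|\Lambda(I)\|_2\le2tL$. By Bayes' formula,
$$\Lambda(WC\cup\{0\})-\Lambda(WC)=\ell(Z_0).$$

Condition on $Q$ and $Z_{WVC'}$. Then $g'$ is a fixed function with mean zero and variance at most $1/4$ under $Q$. The variables $Z_j$, $j\in C\cup\{0\}$, are independent with law $Q$, and $\Lambda(WC\cup\{0\})$ is symmetric in them. Also, $\Lambda(WC)$ does not involve $Z_0$, so $\mathbb E[\Lambda(WC)g'(Z_0)]=0$. By symmetry and the Cauchy–Schwarz inequality,
$$\mathbb E[\ell(Z_0)g'(Z_0)]=\mathbb E\Bigl[\Lambda(WC\cup\{0\})\,\frac1{T+1}\sum_{j\in C\cup\{0\}}g'(Z_j)\Bigr]\le\frac{2tL}{2\sqrt T}=L\beta .$$
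By (6), $\|\ell(Z_0)\|_2\le2L$. With (9), this yields $\mathbb E[\ell(Z_0)g(Z_0)]\le17L\beta$.

*Claim 3.* Given $Z_{WCV}$, the law of $Z_0$ is $b$. So the last expectation equals $\mathbb E\operatorname{Cov}_b(\ell,h)$. The logistic function is increasing and $\frac14$-Lipschitz, whence
$$\operatorname{Cov}_b(\ell,h)\ge4\operatorname{Var}_b(h)=4\Delta(Q_{WC},b).$$
Using (5), (7) and $L\ge2$, we get $\mathbb E\Delta(a,b)\le\frac{17}4L\beta+2\sqrt2\beta\le6L\beta$. □

For a finitely supported $\nu$, put $D_\nu(x,y)=\nu(x)\eta(y|x)$. The next lemma connects $\Delta$ to splittings.

**Lemma 3** *For every $D$ and $\gamma>0$ there are $\tau>0$ and measurable functions $\varphi_1,\dots,\varphi_R\colon\mathcal X\times\mathcal Y\to[0,1]$ with the following property. Let $b$ be a finitely supported distribution with marginal $\nu$. If $\Delta(D_\nu,b)\le\tau$ and $|b\varphi_l-D\varphi_l|\le\tau$ for all $l$, then every classifier $f$ satisfies*
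$$\epsilon_b(f)\le\Psi(\epsilon_{D_\nu}(f))+\gamma .$$

*Proof.* If $\mu$ has an atom, fix one, $x_0$, and put $\iota(x)=I(x=x_0)$. Otherwise put $\iota=0$. Let $\xi(x)=(\eta(\cdot|x),\iota(x))$. Enumerate the countably many functions $\psi(\xi(x))I(y=y_0)$, where $\psi$ is a monomial and $y_0\in\mathcal Y$.

Suppose the lemma is false. Then for every $R$ there is a counterexample $(b_R,\nu_R,f_R)$ for the first $R$ functions and $\tau=1/R$. Let $\theta_R$ attain the minimum in $\Delta(D_{\nu_R},b_R)$. For $X\sim\nu_R$, the triple $(\xi(X),b_R(\cdot|X),f_R(X))$ takes values in a fixed compact space. Along a subsequence, it converges in law to a triple $(\bar\xi,q,F)$ with $\bar\xi=(p,\bar\iota)$, and $\theta_R\to\theta$.

For each monomial $\psi$ and label $y$,
$$\mathbb E[\psi(\bar\xi)q_y]=\int\psi(\xi(x))\,\eta(y|x)\,d\mu(x).$$
Summing over $y$ shows that $\bar\xi$ has the moments, and hence the law, of $\xi(X)$ for $X\sim\mu$. Since polynomials are dense, the same identity now gives $\mathbb E[q\mid\bar\xi]=p$. In particular, almost surely $q_y=0$ whenever $p_y=0$.

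The function $q_y\bigl(q_y/(p_y+q_y)-\theta\bigr)^2$, set to $0$ at $q_y=0$, is continuous in $(p_y,q_y,\theta)\in[0,1]^3$. Since $\Delta(D_{\nu_R},b_R)\to0$, almost surely $q_y/(p_y+q_y)=\theta$ for all $y$ in $G=\{y:q_y>0\}$. Thus $0<\theta<1$, and with $\rho=(1-\theta)/\theta$,
$$q_y=p_y\,I(y\in G)/\rho .$$
Summing over $y$ gives $p(G)=\rho$. Taking conditional expectations gives $\mathbb P(y\in G\mid\bar\xi)=\rho$ whenever $p_y>0$. If $\mu$ has an atom, the test functions $\iota(x)I(y=y_0)$ force $b_R(\cdot|x_0)\to\eta(\cdot|x_0)$. Then $q=p$ on the event $\bar\iota=1$, which has positive probability, and so $\rho=1$.

Now draw $(X,Y)\sim D$. Given $X$, draw $(G,F)$ independently of $Y$ from its conditional law given $\bar\xi=\xi(X)$. Then $G$ is a splitting, and
$$\mathbb P(F\ne Y)=1-\mathbb Ep_F=\lim_R\epsilon_{D_{\nu_R}}(f_R),\qquad\mathbb P(F\ne Y\mid Y\in G)=1-\mathbb Eq_F=\lim_R\epsilon_{b_R}(f_R).$$
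By the definition and continuity of $\Psi$, we have $\lim\epsilon_{b_R}(f_R)\le\lim\Psi(\epsilon_{D_{\nu_R}}(f_R))$. This contradicts the choice of the counterexamples. □

**Lemma 4** *For every $D$ and $\delta$, the pooled bound for $f=A(S)$ satisfies*
$$\sup_A\ \mathbb E\bigl(B-\Psi(\epsilon(f))\bigr)_+\to0 .$$

*Proof.* Fix $\gamma>0$ and take $\tau,\varphi_1,\dots,\varphi_R$ from Lemma 3. Put
$$c=\frac{32+24L+8R}{\tau}+\frac4\gamma .$$
Fix $i$, put $k=k_i$ and $\beta=4^{-i}$, and let $n\ge2k$. Call the pool *typical* if $|D_\nu\varphi_l-D\varphi_l|\le\tau/4$ for all $l$. By the law of large numbers, the pool is typical with probability tending to one. Condition on $S_0$ and a typical pool, and set
$$w(s)=\Psi(\epsilon_{D_\nu}(f_s))+2\gamma .$$

*A test against each prior.* We claim that for every distribution $\pi$ on labelings there is a set $\mathcal T$ of folds with
$$D_\nu^k(\mathcal T^c)+\mathbb E_{Q\sim\pi}\,Q^k\{s\in\mathcal T:\epsilon_Q(f_s)>w(s)\}\le c\beta.\tag{10}$$
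Apply Lemma 2 to a $Q$ that equals $D_\nu$ with probability $1/2$ and is otherwise drawn from $\pi$. Put $s=(Z_1,\dots,Z_k)$. Since $u\le k$, the distribution $a$ is a function of $s$. Let $\mathcal T$ consist of the folds of positive probability for which $\|a-D_\nu\|_1\le\tau/4$.

Use claim 1 with $\varphi(z)=I(D_\nu(z)>a(z))$. When $Q=D_\nu$, we have $Q\varphi-a\varphi=\frac12\|a-D_\nu\|_1$. So the mean of $\|a-D_\nu\|_1$ under $D_\nu^k$ is at most $8\beta$, and $D_\nu^k(\mathcal T^c)\le32\beta/\tau$.

Next, consider the event
$$\Delta(a,b)\le\tau/2,\qquad\max_l|b\varphi_l-a\varphi_l|\le\tau/2,\qquad|\epsilon_Q(f_s)-\epsilon_b(f_s)|\le\gamma.\tag{11}$$
Its three parts are controlled by claims 3, 1 and 2, respectively. For the second part we use $b\varphi_l-a\varphi_l=\mathbb E[Q\varphi_l-a\varphi_l\mid Z_1,\dots,Z_v]$, and for the third we use $k\le v$. By Markov's inequality, (11) fails with probability at most $(12L/\tau+4R/\tau+2/\gamma)\beta$. Under $\pi$ alone, this probability at most doubles.

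If (11) holds and $s\in\mathcal T$, then $\Delta(D_\nu,b)\le\tau$ by (5), and $|b\varphi_l-D\varphi_l|\le\tau/2+\tau/4+\tau/4$. Lemma 3 gives $\epsilon_Q(f_s)\le\epsilon_b(f_s)+\gamma\le w(s)$. This proves (10).

*One rule for all labelings.* There are finitely many labelings and finitely many sets of folds. By the minimax theorem, some random set $\mathcal T$ satisfies (10) in expectation for every single labeling. Let $\mathcal T^*$ consist of the folds that belong to $\mathcal T$ with probability at least $1/2$. Then $\mathcal T^*$ satisfies (10) for every labeling, with $2c\beta$ on the right.

Let $r'(s)$ be the largest element of $\{0,1/M,\dots,1\}$ not exceeding $w(s)$ if $s\in\mathcal T^*$, and let $r'(s)=1$ otherwise. The rounding creates no failures, because $\epsilon_Q(f_s)$ lies on the same grid. Sampling $k$ entries with and without replacement differ by at most $k^2/M$ in total variation. So, with $\zeta=2c\beta+k^2/M$, we have $\operatorname{fail}(r')\le\zeta$.

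Given $S_0$ and the pool, the actual fold has inputs drawn without replacement and labels drawn independently from $\eta$. It therefore lies outside $\mathcal T^*$ with probability at most $\zeta$.

*Comparison with $r_i$.* The rule $r'$ depends on $D$, but $r_i$ is nearly as small. Indeed, $\operatorname{fail}(\min(r_i,r'))\le\operatorname{fail}(r_i)+\zeta$. Comparing $r_i$ with $\min(r_i,r')$ in (3) gives
$$\hat{\mathbb E}(r_i-r')_+\le\zeta/\delta_i .$$
The law underlying $\hat{\mathbb E}$ differs from the conditional law of the actual fold by at most $k\int\|\hat\eta-\eta\|_1\,d\nu$ in total variation. The mean of this quantity is $k\kappa_n$, since $\hat\eta$ is independent of the pool. Removing the conditioning, we obtain
$$\mathbb E\bigl(r_i(s_i)-w(s_i)\bigr)_+\le\zeta/\delta_i+\zeta+k\kappa_n+\mathbb P(\text{the pool is not typical}).$$

*Passing to the limit.* We have $f_{s_i}=f$. As $U$ is independent of $f$,
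$$\mathbb E|\epsilon_{D_\nu}(f)-\epsilon(f)|\le k/M+1/(2\sqrt m).$$
By uniform continuity, $w(s_i)-\Psi(\epsilon(f))\to2\gamma$ in $L^1$. By (1) and Lemma 1, $\mathbb E(\hat e(f)-\Psi(\epsilon(f)))_+\to0$. None of these estimates depends on $A$. The definition of $B$ now gives
$$\limsup_{n,m\to\infty}\ \sup_A\ \mathbb E\bigl(B-\Psi(\epsilon(f))\bigr)_+\le2\gamma+2c\,4^{-i}\bigl(1+2^{i+1}/\delta\bigr).$$
The constant $c$ does not depend on $i$. Let $i\to\infty$ and then $\gamma\to0$. □

We can now prove the main theorem.

**Theorem 2** *Fix $N$ and $\delta$. For every distribution $D$ and all candidates $A_1,\dots,A_N$, the method of Section 3 satisfies $\mathbb P(\epsilon(f_{j^*})\le\alpha_{j^*})\ge1-\delta$ at all sample sizes. With $e_n=\min_j\epsilon(f_j)$, as $n,m\to\infty$,*
$$\epsilon(f_{j^*})=e_n+o_P(1),\qquad e_n-o_P(1)\le\alpha_{j^*}\le\Psi(e_n)+o_P(1).$$
*In particular, the following limits hold in probability.*

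1. *If $D$ has no proper splitting, then $\alpha_{j^*}-e_n\to0$.*
2. *If some candidate is consistent, then $\epsilon(f_{j^*})\to\epsilon^*$.*
3. *If some candidate is consistent and the tie condition holds, then $\alpha_{j^*}\to\epsilon^*$.*

*Proof.* Validity follows from Theorem 1 and Section 3.1. By (1), $\omega=\max_j|\hat e(f_j)-\epsilon(f_j)|$ tends to zero in probability. Every index $l$ that minimizes $\hat e(f_l)$, including $j^*$, satisfies $\epsilon(f_l)\le e_n+2\omega$. The guarantee $\alpha_{j^*}$ is the largest $B_l$ over these indices. By Lemmas 4 and 1,
$$\alpha_{j^*}\le\Psi(e_n+2\omega)+o_P(1)=\Psi(e_n)+o_P(1).$$
Also $\alpha_{j^*}\ge\hat e(f_{j^*})\ge e_n-\omega$. The three special cases follow from Lemma 1. □

Under the assumptions of [1], items 2 and 3 give the conclusions obtained there.¹ In the example of Section 2, both the error and the guarantee now tend to $0.45$. The monotonization in Section 3.1 matters only in the exceptional cases: by (1) and Lemma 4, minimizing the $B_j$ directly also gives an error and a guarantee of at most $\Psi(e_n)+o_P(1)$.

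¹ The standard Borel assumption costs nothing in this comparison. On any measurable space, jointly measurable candidates depend on the inputs only through a measurable map into $\{0,1\}^{\mathbb N}$, and the method can be applied to the images. If a candidate is consistent, this preserves the Bayes error and the uniqueness of the Bayes classifier.

## 6 Optimality of the guarantee

If $\mu$ has an atom, the guarantee converges to the true error and there is nothing to improve. For all other distributions, we show that $\Psi$ is optimal and that the unlabeled sample is necessary. Gastpar et al. [8, 9] obtained lower bounds from about $2^n$ nearly orthogonal binary labelings. We carry their idea over to arbitrary splittings.

We use the purification theorem of Dvoretzky, Wald and Wolfowitz [18] in the following form. Let $X$ have a distribution without atoms, and let a random action from a finite set be drawn given $X$. For any finitely many bounded measurable functions of $X$ and the action, some deterministic measurable choice of the action as a function of $X$ preserves all their expectations.

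**Theorem 3** *Suppose that $\mu$ has no atoms, and let $\delta\in(0,1)$.*

1. *Let $e\ge\epsilon^*$ and $\psi<\Psi(e)$. There is an algorithm whose outputs all have error at most $e$ under $D$, such that every bound $\alpha$ valid for it at level $\delta$ satisfies*
$$\mathbb P_D(\alpha>\psi)\ge(1-\delta)^2/4\qquad\text{for all }n\text{ and }m.$$
*This holds even if validity is required only for distributions with marginal $\mu$.*
2. *There is an algorithm whose outputs have error at most $\epsilon^*+1/n$ under $D$, such that every bound $\alpha$ that is valid for it at level $\delta$ and does not use $U$ satisfies*
$$\mathbb P_D(\alpha\ge1-1/K)\ge(1-\delta)^2/4\qquad\text{for all }n.$$

*Proof.* For part 1, choose $(G,F)$ feasible for $e$, with parameter $\rho$ and $\psi'=\mathbb P(F\ne Y\mid Y\in G)>\psi$. Fix $n$, and put $\lambda=(1-\delta)/2$ and $R=\lceil\lambda\rho^{-n}\rceil$. Given $X$, draw $R$ independent copies $(G_l,F_l)$, independently of $Y$. By the second equation in (4), $\mathbb P(Y\in G_l)=\rho$ and $\mathbb P(Y\in G_l\cap G_{l'})=\rho^2$ for $l\ne l'$.

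Apply purification to the action $(G_l,F_l)_{l\le R}$ and the functions
$$\eta(G_l|x),\quad|\eta(G_l|x)-\rho|,\quad\eta(G_l\cap G_{l'}|x),\quad\eta(F_l|x),\quad\eta(F_l|x)I(F_l\in G_l).$$
We obtain deterministic maps $G_l(x)$ and $F_l(x)$. Let $\Gamma_l=\{(x,y):y\in G_l(x)\}$ and $D_l=D(\cdot\mid\Gamma_l)$. Then
$$D(\Gamma_l)=\rho,\qquad D_l(\Gamma_{l'})=\rho\ \ (l'\ne l),\qquad\epsilon(F_l)\le e,\qquad\epsilon_{D_l}(F_l)=\psi'.$$
Moreover, $\eta(G_l(x)|x)=\rho$ almost everywhere, so $D_l$ has marginal $\mu$.

On a sample of size $n$, the algorithm returns $F_l$ for the first $l$ such that $\Gamma_l$ contains the whole sample. If there is no such $l$, it returns $F_1$. Let $\mathcal E_l$ be the event that $l$ is the only such index and that $\alpha\ge\psi'$.

Under $D_l$, the set $\Gamma_l$ contains the sample. Some other set does so with probability at most $(R-1)\rho^n\le\lambda$. Validity therefore gives $\mathbb P_{D_l}(\mathcal E_l)\ge1-\lambda-\delta=\lambda$. The law of $U$ is the same under $D$ and $D_l$, so $\mathbb P_D(\mathcal E_l)=\rho^n\,\mathbb P_{D_l}(\mathcal E_l)$. The events $\mathcal E_l$ are disjoint, and hence
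$$\mathbb P_D(\alpha\ge\psi')\ge R\rho^n\lambda\ge\lambda^2 .$$

For part 2, let $\rho=1/n$. Toss a coin independently of $(X,Y)$. With probability $\rho$, let $G=\mathcal Y$ and let $F$ be a least likely label at $X$. Otherwise, let $G=\emptyset$ and $F=f_{\rm bayes}(X)$. Then $\mathbb P(F\ne Y)\le\epsilon^*+1/n$ and $\psi'\ge1-1/K$, and the second equation in (4) holds. The first equation was used above only to make the law of $U$ the same under $D$ and $D_l$. So the same proof applies to bounds that do not use $U$. □

With $N=1$, Theorem 3 applies to every selection method that returns a candidate's full-sample classifier with a valid guarantee. If the tie condition fails, then $\mu$ has no atoms and $\Psi(\epsilon^*)>\epsilon^*$. Taking $e=\epsilon^*$ gives an algorithm that always returns a Bayes classifier, but for which no valid guarantee converges to $\epsilon^*$. Together with Theorem 2, this proves the following.

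**Corollary 1** *Valid guarantees can converge to the Bayes error at $D$, for every list of candidates that contains a consistent one, if and only if $D$ satisfies the tie condition.*

## 7 Conclusions

Semi-supervised model selection can be asymptotically optimal and carry a valid guarantee without a consistent candidate, a noise condition or stability. The best guarantee attainable for arbitrary algorithms is described by $\Psi$, and a single bound attains it at all distributions. The unlabeled sample may grow arbitrarily slowly, but it cannot be omitted.

The results concern what can be certified in principle. The convergence is uniform over algorithms but pointwise in $D$, and we give no rate. The fold sizes in (2) are enormous, so the pooled bound is trivial at realistic sample sizes, and (3) requires an exhaustive search. After splitting $\delta$, one can take its minimum with the CV bound of [1] and keep the practical guarantees of the latter. Whether an efficiently computable bound attains $\Psi$ remains open.

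## References

[1] Matti Kääriäinen. Semi-supervised model selection based on cross-validation. Technical Report TR-05-010, International Computer Science Institute, 2005.

[2] Matti Kääriäinen and John Langford. A comparison of tight generalization error bounds. In *Proceedings of the 22nd International Conference on Machine Learning*, 2005.

[3] Mathieu Bazinet, Valentina Zantedeschi, and Pascal Germain. Bound to disagree: Generalization bounds via certifiable surrogates. arXiv:2602.23128, 2026.

[4] Saurabh Garg, Sivaraman Balakrishnan, J. Zico Kolter, and Zachary C. Lipton. RATT: Leveraging unlabeled data to guarantee generalization. arXiv:2105.00303, 2021.

[5] Aad W. van der Vaart, Sandrine Dudoit, and Mark J. van der Laan. Oracle inequalities for multi-fold cross validation. *Statistics & Decisions*, 24(3):351–371, 2006.

[6] Guillaume Maillard, Sylvain Arlot, and Matthieu Lerasle. Aggregated hold-out. arXiv:1909.04890, 2019.

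[7] Guillaume Lecué and Charles Mitchell. Oracle inequalities for cross-validation type procedures. *Electronic Journal of Statistics*, 6:1803–1837, 2012.

[8] Michael Gastpar, Ido Nachum, Jonathan Shafer, and Thomas Weinberger. Fantastic generalization measures are nowhere to be found. arXiv:2309.13658, 2023.

[9] Michael Gastpar, Ido Nachum, Jonathan Shafer, and Thomas Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

[10] Yuetian Luo and Rina Foygel Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

[11] Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[12] László Györfi, Michael Kohler, Adam Krzyżak, and Harro Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[13] Eric Bax and Augusto Callejas. An error bound based on a worst likely assignment. *Journal of Machine Learning Research*, 9:859–891, 2008.

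[14] Shaddin Dughmi and Alireza F. Pour. Relatively smart II: Tractable or semi-supervised instance-optimal learning. arXiv:2609.10886, 2026.

[15] Andrea Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

[16] Prasad Raghavendra and Ning Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[17] Brian Axelrod, Shivam Garg, Yanjun Han, Vatsal Sharan, and Gregory Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.

[18] Aryeh Dvoretzky, Abraham Wald, and Jacob Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *The Annals of Mathematical Statistics*, 22(1):1–21, 1951.
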